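# On the Non-Minimizing Orthogonalization Method for Nonlinear Systems with Indefinite or Singular Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global convergence estimates for nonlinear cg-type solvers usually require positive definite Jacobians. We study the method that makes each function value orthogonal to all earlier ones. The equation is posed in a Hilbert space and has a positive definite linear part and a compact nonlinear part. Under a sign condition on a sphere, the method never breaks down and its function values tend to zero.

If the equation is analytic and its solution set has dimension $s$, only $O(\log^{s+1}(1/\delta))$ iterates have a function value of norm larger than $\delta$. The Jacobian may be indefinite or singular. If the linear part is the identity and the singular values of the linearized compact part decay algebraically, the bound improves by a factor $\log\log(1/\delta)$. For bounded iterates and general starting spaces this order is sharp. If the linear part is the identity, a second search direction and a descent step in the search space give global superlinear convergence for every $s$.

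The results cover the stationary Navier-Stokes equations with homogeneous Dirichlet conditions at every Reynolds number. All search directions are stored, and a small nonlinear system is solved in each step.

## 1 Background

We want to solve a nonlinear equation

$$f(x)=0 \tag{1}$$

in a real Hilbert space $H$. The guiding example is the stationary Navier-Stokes system

$$-\Delta v+R\,(v\cdot\nabla)v+\nabla p=h,\qquad \operatorname{div}v=0. \tag{2}$$

For a large Reynolds number $R$ its Jacobian can be indefinite. At turning points and bifurcation points it is singular.

Weiss [19] describes many solvers for (1) as orthogonalization methods. The iterate is taken from a space spanned by search directions. In the norm-minimizing approach it minimizes $\|f\|$ on this space. In the non-minimizing approach its function value is orthogonal to the space.

For the first approach Weiss obtains the reduction factor $(1-\mu^2/\nu^2)^{1/2}$ if $\langle f'z,z\rangle\ge\mu\|z\|^2$ and $\|f'\|\le\nu$; see also Axelsson and Chronopoulos [3]. He observes that without definiteness the iterates can be trapped in local minima. He suggests that the non-minimizing approach might then succeed, but leaves its analysis open. Our aim is to supply this analysis.

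For nonsingular linear equations of the form identity plus compact, superlinear convergence of CG and GMRES was proved by Winther [20] and Moret [14]. The best non-minimizing iterate is almost as good as the GMRES iterate [5]. The nonlinear estimates for Broyden's method [12] and nonlinear GMRES [2] are local and assume an invertible Jacobian. At singular solutions Newton's method typically converges only linearly, and only from suitable starting points [11]. Deflation restores fast local convergence at isolated solutions of finite polynomial systems [13]. Su, Zhang and Zhao [17] obtain global linear convergence for indefinite Jacobians that are symmetric and uniformly invertible.

We assume instead that

$$f(x)=M\,(x-T(x)), \tag{3}$$

where $M$ is linear and positive definite, not necessarily symmetric, and $T$ is compact. The existence of the iterates will follow from the sign condition

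$$\langle f(x),x\rangle>0\qquad\text{for }\|x\|=\rho. \tag{4}$$

Some estimates also use a decay of the singular values $\sigma_j$: for some $c,\alpha>0$,

$$\sigma_j(T'(\zeta))\le c\,j^{-\alpha}\qquad\text{for all }j\ge1\text{ and all zeros }\zeta\text{ of }f. \tag{5}$$

Throughout, $\ell=\log(1/\delta)$. Convergence is called superlinear if the $k$-th root of the $k$-th term tends to zero. Under (3) and (4) we prove the following.

- The non-minimizing method converges globally to the solution set, whichever solutions of its small systems are selected in the ball $\|x\|\le\rho$ (Theorem 2.4).
- If $T$ is analytic and the solution set has dimension $s$, then $O(\ell^{s+1})$ steps suffice for $\|f\|\le\delta$. If $M=I$ and (5) holds, $O(\ell^{s+1}/\log\ell)$ steps suffice (Theorem 4.2). For finitely many solutions, however degenerate, this is the order known from linear problems.
- If $T$ is analytic and $M=I$, a combination of the two approaches converges globally and superlinearly, without any assumption on the solution set (Theorem 4.4).

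Section 5 treats the sharpness of these estimates and the application to (2).

## 2 Non-Minimizing Approach

Let $B$ be the closed ball of radius $\rho$ about $0$. In (3), let $T$ be continuous on an open set $U\supset B$, with $T(U)$ relatively compact. The set of zeros of $f$ in $U$ is denoted by $\mathcal S$. The letter $c$ stands for positive constants that may change from line to line.

We scale $f$ so that $\langle Mz,z\rangle\ge\|z\|^2$, and we put $\nu=\|M\|$. Then $\|M^{-1}\|\le1$. From $\|Mz-z\|^2\le\|Mz\|^2-\|z\|^2$ we get

$$\|I-M^{-1}\|\le q:=(1-\nu^{-2})^{1/2}<1. \tag{6}$$

Thus $q$ is Weiss's factor for the linear part alone, and $q=0$ if $M=I$.

If $x_k\in B$ and $f(x_k)\to0$, then $x_k=T(x_k)+M^{-1}f(x_k)$ has a subsequence converging to a zero. Hence $\mathcal S\cap B$ is compact, and each of its neighborhoods contains all $x\in B$ with sufficiently small $\|f(x)\|$. We refer to this fact as *properness*.

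**Definition 2.1** Let $V_0$ be a finite-dimensional subspace, for example $\{0\}$ or the span of an initial guess. For $k\ge0$ the *non-minimizing method* chooses

$$x_k\in V_k\cap B\quad\text{with}\quad f(x_k)\perp V_k,\qquad V_{k+1}=V_k+\operatorname{span}(f(x_k)). \tag{7}$$

It stops if $f(x_k)=0$.

For $V_0=\{0\}$ this is the exact orthogonalization method of [19] with the identity as orthogonalization matrix. It needs no parameters, and its search directions involve no derivatives.

The next definition also allows inexact solves and additional search directions. We write $P_k$ for the orthogonal projector onto $V_k$ and put $Q_k=I-P_k$.

**Definition 2.2** Fix $\gamma$ with $q<\gamma\le1$. Points $x_0,\dots,x_{n-1}$ form an *admissible sequence* of length $n$ if there are closed subspaces $V_0\subset\dots\subset V_n$ with

$$x_k\in V_k,\qquad f(x_k)\in V_{k+1},\qquad \|Q_kf(x_k)\|\ge\gamma\|f(x_k)\|>0. \tag{8}$$

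Let $N(\delta)=N_\gamma(\delta)$ be the supremum of the lengths of admissible sequences in $B$ with $\|f(x_k)\|>\delta$ for all $k$.

Subsequences of admissible sequences are admissible. Therefore at most $N(\delta)$ iterates of any run of (7) satisfy $\|f(x_k)\|>\delta$.

The norms of the function values need not decrease. The next lemma measures progress by a determinant instead. Related determinant arguments occur for GMRES [14], for greedy reduced bases [8] and for the eluder dimension [16].

**Lemma 2.3** *Let $x_0,\dots,x_{n-1}$ be admissible, let $A:\mathbb R^m\to H$ be linear, and let $0<\varepsilon<\gamma-q$. Suppose that there are $a_k\in\mathbb R^m$ with*

$$\|T(x_k)-Aa_k\|+\|a_k\|\le\varepsilon\|f(x_k)\| \tag{9}$$

*for all $k$. Then*

$$n\le\frac{\log\det(I+A^*A)}{2\log\big(\gamma/(q+\varepsilon)\big)}. \tag{10}$$

*Compactness of $T$ is not needed.*

Proof. Put $r_k=f(x_k)$, $e_k=Q_kr_k/\|Q_kr_k\|$, $A_k=Q_kA$ and

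$$D_k=\det(I+A^*Q_kA).$$

The unit vector $e_k$ lies in $V_{k+1}$ and is orthogonal to $V_k$. Hence $Q_{k+1}\le Q_k-e_ke_k^*$. The determinant formula for a rank-one update gives

$$\frac{D_{k+1}}{D_k}\le1-e_k^*A_k(I+A_k^*A_k)^{-1}A_k^*e_k=\min_{a}\big(\|A_ka-e_k\|^2+\|a\|^2\big).$$

Since $M^{-1}r_k=x_k-T(x_k)$ and $Q_kx_k=0$, we have

$$Q_kr_k=-Q_kT(x_k)+Q_k(I-M^{-1})r_k.$$

For $a=-a_k/\|Q_kr_k\|$ it follows from (6), (8) and (9) that

$$\|A_ka-e_k\|+\|a\|\le\frac{\|T(x_k)-Aa_k\|+q\|r_k\|+\|a_k\|}{\gamma\|r_k\|}\le\frac{q+\varepsilon}{\gamma}.$$

Thus $1\le D_n\le((q+\varepsilon)/\gamma)^{2n}\det(I+A^*A)$. □

**Theorem 2.4** *(global convergence) Let $\kappa=(\gamma-q)/4$, and let $t>0$ be a bound for $\|T\|$ on $B$. If $T(B)$ lies within distance $\kappa\delta$ of a subspace $W$ of dimension $m$, then*

$$N(\delta)\le\frac{m\,\log\big(1+t^2/(\kappa\delta)^2\big)}{2\log\big(2\gamma/(\gamma+q)\big)}. \tag{11}$$

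*In particular, $N(\delta)<\infty$ for every $\delta>0$.*

*If (4) holds, then (7) is solvable in every step. Every run either stops at a zero or satisfies $f(x_k)\to0$ and $\operatorname{dist}(x_k,\mathcal S)\to0$.*

Proof. Let $A$ be $t/(\kappa\delta)$ times an isometry from $\mathbb R^m$ onto $W$. Choose $a_k$ so that $Aa_k$ is the orthogonal projection of $T(x_k)$ onto $W$. Both terms on the left of (9) are then at most $\kappa\delta$. Lemma 2.3 with $\varepsilon=2\kappa$ gives (11). A suitable $W$ exists by compactness.

Solvability is the classical Galerkin argument [18]. On the boundary of $V_k\cap B$ we have $\langle P_kf(x),x\rangle>0$, so $P_kf$ has a zero in $V_k\cap B$ by Brouwer's theorem. The convergence follows from $N(\delta)<\infty$ and properness. □

In finite dimensions (7) terminates after finitely many steps. What matters for large systems is that bounds for $N(\delta)$ are independent of the discretization.

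**Corollary 2.5** *Let $M=I$. Let $\tilde P$ be the orthogonal projector onto a closed subspace $\tilde H$, and apply (7) to $\tilde f=\tilde Pf$ on $\tilde H$. If*

$$\delta\ge\sup_{x\in B}\|(I-\tilde P)T(x)\|,$$

*then at most $N_{1/\sqrt2}(\delta)$ iterates satisfy $\|\tilde f(x_k)\|>\delta$.*

Proof. For these iterates,

$$\|\tilde f(x_k)\|^2\le\|f(x_k)\|^2\le\|\tilde f(x_k)\|^2+\delta^2\le2\|\tilde f(x_k)\|^2.$$

The component of $f(x_k)$ orthogonal to $V_k\oplus\tilde H^\perp$ is $\tilde f(x_k)$. With these enlarged spaces the iterates are admissible for $f$ with $\gamma=1/\sqrt2$. □

## 3 Function Values and Errors

Near a singular solution the error can be much larger than the function value. We show that the large part of the error lies essentially in a space of small dimension.

Analytic means locally given by a norm-convergent power series. We use two results of real analytic geometry. Let $g$ be analytic near a closed ball $D\subset\mathbb R^d$ with values in $\mathbb R^d$, and let $Y=\{\xi\in D:g(\xi)=0\}$ be nonempty.

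- *Łojasiewicz inequality* [4, Theorem 6.4]. There is an integer $\theta\ge1$ with $\operatorname{dist}(\xi,Y)^\theta\le c\|g(\xi)\|$ on $D$.
- *Uniformization theorem* [4, Theorem 0.1]. The set $Y$ is the image of a compact real analytic manifold of dimension $\dim Y$ under an analytic map.

Here and below, the dimension of a set is its Hausdorff dimension.

The following lemma is local and does not require $T(U)$ to be relatively compact. Its first step is the Lyapunov-Schmidt reduction, used for (2) by Foias and Temam [10]. Approximation of analytic images by spans of Taylor coefficients is familiar from model reduction [6].

**Lemma 3.1** *Let $T$ be analytic on an open set $U$, and let $T'(\zeta)$ be compact at every zero $\zeta\in U$. Let $K\subset U$ be a compact set of zeros. Then there are a neighborhood $U_0$ of $K$, constants $c,\theta$ and finite-dimensional spaces $E_\varepsilon$, $0<\varepsilon<1$, with the following properties. On $U_0$,*

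$$\operatorname{dist}(x,\mathcal S)\le c\|f(x)\|^{1/\theta}. \tag{12}$$

*For all sufficiently small $\delta$:*

*(a) If $\dim\mathcal S\le s$, there is a space $W$ with $\dim W\le c\,\ell^s$ such that every $x\in U_0$ with $\delta^2<\|f(x)\|\le\delta$ has, for each $\varepsilon$, a representation*

$$\begin{gathered}T(x)=w+u+e,\qquad w\in W,\quad u\in E_\varepsilon,\\ \|w\|\le c,\qquad\|u\|\le c\|f(x)\|,\qquad\|e\|\le c\,(\varepsilon+\delta^{1/\theta})\|f(x)\|.\end{gathered} \tag{13}$$

*(b) Fix $a>0$. If $x$ is also restricted to a ball of radius $\delta^a$, then (13) holds with $\dim W\le c$. Here the constants may depend on $a$, but not on the ball or on $\delta$.*

*If (5) holds, then $\dim E_\varepsilon\le c\,\varepsilon^{-b}$ for some $b>0$.*

Proof. It suffices to treat a neighborhood of one point $x^*\in K$. Finitely many such neighborhoods cover $K$, and the corresponding spaces can be added.

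*Reduction.* Choose an orthogonal projector $\Pi$ of finite rank $d$ and an open ball $U^*$ about $x^*$ on which $\|(I-\Pi)T'\|\le1/2$ and $T,T',T''$ are bounded. The map

$$\Psi(x)=x-(I-\Pi)T(x)$$

satisfies $\|\Psi(x)-\Psi(x')\|\ge\frac12\|x-x'\|$ on $U^*$. By the analytic inverse function theorem [7] it has an analytic inverse on the open set $\Psi(U^*)$.

We have $\Psi(x^*)=\Pi x^*$. Let $D\subset\Psi(U^*)$ be a closed ball about $\Pi x^*$ in the range of $\Pi$. For $\xi$ in this range and near $D$, put

$$X(\xi)=\Psi^{-1}(\xi),\qquad\Phi(\xi)=T(X(\xi)),\qquad g(\xi)=X(\xi)-\Phi(\xi)=\xi-\Pi\Phi(\xi).$$

Let $Y$ be the zero set of $g$ in $D$. Then $X(Y)\subset\mathcal S$ and $\Pi X(\xi)=\xi$, so $\dim Y\le\dim\mathcal S$.

Let $U_0$ consist of those $x\in U^*$ for which $\xi=\Pi x$ lies in the interior of $D$. Since $\Psi(x)-\xi=(I-\Pi)M^{-1}f(x)$, the vector $z=x-X(\xi)$ satisfies

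$$\|z\|\le2\|f(x)\|,\qquad\text{and hence}\qquad\|g(\xi)\|\le c\|f(x)\|.$$

Let $\eta\in Y$ be nearest to $\xi$, and put $\zeta=X(\eta)$. The Łojasiewicz inequality gives $\|\xi-\eta\|\le c\|f(x)\|^{1/\theta}$. The same bound follows for $\|X(\xi)-\zeta\|$ and $\|x-\zeta\|$, which proves (12). For $\|f(x)\|\le\delta$ we obtain

$$T(x)=\Phi(\xi)+T'(\zeta)z+O\big(\delta^{1/\theta}\|f(x)\|\big). \tag{14}$$

*The linear term.* The operators $T'(X(\eta))$, $\eta\in Y$, are compact and depend Lipschitz continuously on $\eta$. They have an $\varepsilon/2$-net of size $O(\varepsilon^{-d})$ in the operator norm. For each operator in the net take the left singular vectors with singular values above $\varepsilon/2$, and let $E_\varepsilon$ be the span of all these vectors.

Then $T'(\zeta)z$ is within $\varepsilon\|z\|$ of its projection $u$ onto $E_\varepsilon$, and $\|u\|\le c\|f(x)\|$. Under (5) we have $\dim E_\varepsilon=O(\varepsilon^{-d-1/\alpha})$.

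*The term $\Phi(\xi)$.* Since $\Phi$ is bounded and $\delta^3\le\delta\|f(x)\|$, it remains to find $W$ with $\operatorname{dist}(\Phi(\xi),W)=O(\delta^3)$.

For (a), Taylor's formula at $\eta$ gives

$$\Phi(\xi)=\sum_{|\beta|<3\theta}\frac{(\xi-\eta)^\beta}{\beta!}\,\partial^\beta\Phi(\eta)+O(\delta^3).$$

By uniformization, $Y=\pi(\mathcal N)$ with an analytic map $\pi$ and a compact analytic manifold $\mathcal N$ of dimension at most $s$. The finitely many functions $(\partial^\beta\Phi)\circ\pi$ are analytic. After rescaling coordinates, we can therefore cover $\mathcal N$ by finitely many unit cubes on which each of them has an expansion

$$\sum_j c_jt^j,\qquad c_j\in H,\qquad\sum_j\|c_j\|2^{|j|}<\infty,$$

with a multi-index $j$. Truncation at degree $\lceil3\ell/\log2\rceil$ leaves an error $O(\delta^3)$. Let $W$ be the span of the $O(\ell^s)$ retained coefficients.

For (b), choose one point $x'\in U_0$ in the given ball, if there is any. Then $\|\xi-\Pi x'\|\le2\delta^a$. Let $W$ be the span of the vectors $\partial^\beta\Phi(\Pi x')$ with $|\beta|<\lceil3/a\rceil$. The Taylor remainder is again $O(\delta^3)$, uniformly in $x'$. □

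The proof also shows that the zeros in $U_0$ lie in the sets $X(Y)$. Thus the solution set has finite dimension near $K$.

## 4 Convergence Estimates

We first count the steps in which the norm of the function value lies between $\delta^2$ and $\delta$.

**Lemma 4.1** *Under the assumptions of Lemma 3.1 there is a bounded function $\omega(\ell)$ with the following property for small $\delta$. Every admissible sequence in $U_0$ with $\delta^2<\|f(x_k)\|\le\delta$ has length at most*

*(a) $\omega(\ell)\,\ell^{s+1}$, if $\dim\mathcal S\le s$;*

*(b) $\omega(\ell)\,\ell$, if it lies in a ball of radius $\delta^a$, where $a>0$ is fixed in advance.*

*If $M=I$, then $\omega(\ell)\to0$. If $M=I$ and (5) holds, then $\omega(\ell)=O(1/\log\ell)$.*

Proof. Choose $\varepsilon=\varepsilon(\ell)\to0$ so slowly that

$$\dim E_\varepsilon\cdot\log(1+\varepsilon^{-2})\le\ell$$

for large $\ell$. Under (5) we can take $\varepsilon=\ell^{-1/(2b)}$. On the external direct sum $W\oplus E_\varepsilon$ define

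$$A(w,u)=\delta^{-3}w+\varepsilon^{-1}u.$$

Hadamard's determinant inequality gives

$$\log\det(I+A^*A)\le\dim W\cdot\log(1+\delta^{-6})+\ell\le c\,(1+\dim W)\,\ell.$$

With $w_k,u_k$ from (13), put $a_k=(\delta^3w_k,\varepsilon u_k)$. Since $\|f(x_k)\|>\delta^2$,

$$\|T(x_k)-Aa_k\|+\|a_k\|\le\varepsilon'\|f(x_k)\|,\qquad\varepsilon'=c\,(\varepsilon+\delta^{1/\theta}).$$

As $\varepsilon'\to0$, Lemma 2.3 applies for small $\delta$. It yields both bounds with

$$\omega(\ell)=\frac{c}{\log\big(\gamma/(q+\varepsilon')\big)}.$$

This function is bounded because $q<\gamma$. For $M=I$ we have $q=0$, and the remaining statements follow from the choice of $\varepsilon$. □

### 4.1 Search Direction $f(x_k)$

**Theorem 4.2** *Let $f$ be as in Section 2, let $T$ be analytic on $U$, and let $\dim\mathcal S\le s$. Then, as $\delta\to0$,*

$$N(\delta)=\begin{cases}O(\ell^{s+1})&\text{in general},\\ o(\ell^{s+1})&\text{if }M=I,\\ O(\ell^{s+1}/\log\ell)&\text{if }M=I\text{ and (5) holds}.\end{cases} \tag{15}$$

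Proof. The derivative of a compact map is compact [7], so Lemma 3.1 applies with $K=\mathcal S\cap B$. Put $\delta_i=\exp(-2^i)$, so that $\delta_{i+1}=\delta_i^2$.

Choose $i_0$ so large that Lemma 4.1 holds for $\delta\le\delta_{i_0}$ and that every $x\in B$ with $\|f(x)\|\le\delta_{i_0}$ lies in $U_0$. The latter is possible by properness. Split an admissible sequence into the subsequence with $\|f(x_k)\|>\delta_{i_0}$ and the subsequences with $\delta_{i+1}<\|f(x_k)\|\le\delta_i$. This gives

$$N(\delta)\le N(\delta_{i_0})+\sum_{i_0\le i\le\log_2\ell}\omega(2^i)\,2^{i(s+1)}.$$

The first term is finite by Theorem 2.4. The weights in the sum grow geometrically, so the three properties of $\omega$ yield (15). □

In the last case of (15), every non-terminating run of (7) satisfies

$$\min_{j\le k}\|f(x_j)\|\le\exp\big(-c\,(k\log k)^{1/(s+1)}\big) \tag{16}$$

for large $k$. By (12), the distance of the best iterate from $\mathcal S$ obeys the same bound with another $c$.

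In particular, if there are only finitely many solutions, the best function value converges at least linearly, and superlinearly for $M=I$. Singular Jacobians affect only the constants.

### 4.2 Search Directions $f(x_k)$ and $f'(y_k)^*f(y_k)$

The factor $\ell^s$ arises because the iterates may wander along the solution set. A second sequence of iterates, obtained by descent, removes this factor. Let

$$G(x)=f'(x)^*f(x)$$

be the gradient of $\frac12\|f\|^2$. This is one of the search directions proposed in [19].

**Definition 4.3** Fix $0<\gamma<1$, and put $V_0=\{0\}$ and $y_{-1}=0$. Step $k\ge0$ of the *two-direction method* consists of three parts.

1. Choose $x_k\in V_k\cap B$ with $f(x_k)\perp V_k$.
2. Start at $x_k$ if $\|f(x_k)\|\,\|f(0)\|\le\|f(y_{k-1})\|^2$, which we call a *jump*. Otherwise start at $y_{k-1}$. Follow the flow $\dot y=-P_kG(y)$ until for the first time
$$\|Q_kG(y)\|\ge\gamma\|G(y)\|\qquad\text{or}\qquad\|y\|=\rho, \tag{17}$$
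and call this point $y_k$. If (17) never occurs, let $y_k$ be a cluster point of the trajectory at infinite time.
3. Put $V_{k+1}=V_k+\operatorname{span}(f(x_k),G(y_k))$.

The method stops when it finds a zero of $f$.

A cluster point of a bounded gradient trajectory in $V_k$ satisfies $P_kG=0$. Hence $y_k$ satisfies (17) in all cases.

**Theorem 4.4** *Let $f$ be as in Section 2 with $M=I$, let $T$ be analytic on $U$, and assume (4). Then the two-direction method either stops at a zero, or $\|f(y_k)\|$ is non-increasing and*

$$\|f(y_k)\|^{1/k}\to0,\qquad\operatorname{dist}(y_k,\mathcal S)^{1/k}\to0.$$

*If (5) also holds, then for large $k$*

$$\|f(y_k)\|+\operatorname{dist}(y_k,\mathcal S)\le\exp(-c\,k\log k). \tag{18}$$

Proof. Suppose that the method does not stop. By induction $\|f(y_k)\|\le\|f(0)\|$, and neither a jump nor the flow increases $\|f\|$. The points $x_k$ are admissible, so $f(x_k)\to0$ by Theorem 2.4. If $\|f(y_k)\|$ had a positive limit, every late step would be a jump. Then $\|f(y_k)\|\le\|f(x_k)\|\to0$, a contradiction. Thus $f(y_k)\to0$.

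We use the Łojasiewicz-Simon inequality [9]. If a functional $F$ is analytic near a critical point $\zeta$ and $F''(\zeta)$ is a Fredholm operator, then

$$|F(x)-F(\zeta)|^{1-\vartheta}\le c\|\nabla F(x)\|$$

near $\zeta$ for some $0<\vartheta\le1/2$. For $F=\frac12\|f\|^2$ and $\zeta\in\mathcal S$, the operator

$$I-G'(\zeta)=T'(\zeta)+T'(\zeta)^*\big(I-T'(\zeta)\big) \tag{19}$$

is compact, so the inequality applies.

By (4), the compact set $K=\mathcal S\cap B$ lies in the interior of $B$. Hence there are $0<a<1$ and an open neighborhood $U'$ of $K$ in the interior of $B$ on which

$$\|f\|^{2-a}\le\|G\|\le c\|f\|. \tag{20}$$

By properness, all late trajectories stay in $U'$.

Next we bound their length by the usual Łojasiewicz argument; compare [1]. Before (17) occurs we have $\|P_kG\|\ge(1-\gamma^2)^{1/2}\|G\|$. Therefore

$$-\frac{d}{dt}\|f(y)\|^a=a\|f(y)\|^{a-2}\|P_kG(y)\|^2\overset{(20)}{\ge}a(1-\gamma^2)^{1/2}\|\dot y\|. \tag{21}$$

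For small $\delta$, consider the consecutive indices $k$ with $\delta^2<\|f(y_k)\|\le\delta$. After the first of them at most one jump occurs among them, because two jumps would reduce $\|f\|$ to at most $\delta^4/\|f(0)\|^3\le\delta^2$. By (21), these $y_k$ lie in two balls of radius $c\delta^a$. By (20) they satisfy

$$\delta^4<\|G(y_k)\|\le\delta^{1/2}.$$

They form an admissible sequence for the equation $G=0$, since $y_k\in V_k$, $G(y_k)\in V_{k+1}$, and the first alternative of (17) holds. On $U'$ the map $G$ has the form (3) with $M=I$ and with the analytic map $I-G$ in place of $T$. Its zeros are those of $f$ by (20). By (19) it satisfies the assumptions of Lemma 3.1, and it inherits (5) from $f$.

We apply Lemma 4.1(b) to $G$, to each of the two balls, and to the three values $\delta'=\delta^{1/2},\delta,\delta^2$. This is allowed because $c\delta^a\le(\delta')^{a/3}$ for small $\delta$. The number of our indices is therefore $o(\ell)$, and $O(\ell/\log\ell)$ under (5).

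Summation as in Theorem 4.2 gives the same bounds for the number of all $k$ with $\|f(y_k)\|>\delta$. Since $\|f(y_k)\|$ is monotone, the statements on function values follow. The statements on errors follow from (12). □

## 5 Examples

### 5.1 Sharpness of the Estimates

**Theorem 5.1** *Let $s\ge0$ be an integer and $\alpha>0$. There are a map $f$ as in Theorem 4.2, with $M=I$, (5) and $\dim\mathcal S=s$, and a starting space $V_0$ of dimension $s$, with the following property. The iterates of (7) exist and are unique, and for small $\delta$*

$$\|f(x_k)\|>\delta\qquad\text{for all }k\le c\,\ell^{s+1}/\log\ell.$$

Condition (4) is not needed in Theorem 4.2, and it is not claimed here for $s\ge1$.

Proof. Let $e_0,e_1,\dots$ be the unit vectors of the sequence space $l^2$. Put $\tau_k=\frac12k^{-\alpha}$ and define the compact shift $Se_{k-1}=\tau_ke_k$.

For $s=0$ take $f(w)=w-Sw-e_0$. Then $V_k=\operatorname{span}(e_0,\dots,e_{k-1})$ and $\|f(x_k)\|=2^{-k}(k!)^{-\alpha}$, as required.

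Now let $s\ge1$, $\rho=\sqrt s+2$ and $m_i=\lfloor i^{1/s}\rfloor$. We choose real polynomials $p_i$ and points $\eta_i\in[-1,1]^s$ recursively for $i\ge0$. Since $(m_i+1)^s>i$, there is a nonzero $p_i$ of degree at most $m_i$ in each variable that vanishes at $\eta_0,\dots,\eta_{i-1}$. Normalize its maximum modulus on $[-1,1]^s$ to one, and let $\eta_i$ be a point where the maximum is attained.

By Bernstein's inequality, $|p_i|\le(2\rho+5)^{sm_i}$ on the complex polydisc of radius $\rho+2$. Put

$$\varphi_i=c_0\Lambda^{-m_i}p_i^2,\qquad\Lambda=2(2\rho+5)^{2s},$$

where $c_0>0$ is so small that $\sum_i\sup|\varphi_i|\le1$ on this polydisc. Define

$$n_0=0,\qquad n_{i+1}=n_i+1+\lfloor m_i/\log(m_i+2)\rfloor,\qquad b(\xi)=\sum_i\varphi_i(\xi)\,e_{n_i},$$

and put $a_k=\eta_i$ for $n_i\le k<n_{i+1}$. The map $b$ is analytic, with $\|b\|\le1$ and with a Lipschitz constant $L$ on $\|\xi\|\le\rho$. Its components $b_j$ are nonnegative at real points, $b_0=c_0$, and $b_j(a_k)=0$ for $j>k$.

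Choose a summable positive sequence $\lambda_k$ that decreases so fast that

$$2\rho L\sum_{j>k}\lambda_j<\lambda_k\,c_0\,\tau_1\cdots\tau_k. \tag{22}$$

On the open ball $U$ of radius $\rho+1$ in $H=\mathbb R^s\oplus l^2$, define

$$f(\xi,w)=\Big(\sum_j\lambda_ju_j\,(\xi-a_j),\ -u\Big),\qquad u=b(\xi)+Sw-w.$$

The map $T=I-f$ is analytic and compact. Its derivative is bounded and differs from $0\oplus S$ by an operator of rank at most $2s$, so (5) holds. The zeros are given by $w=(I-S)^{-1}b(\xi)$ and form a set of dimension $s$.

Take $V_0=\mathbb R^s$, and assume inductively that $V_k=\mathbb R^s\oplus\operatorname{span}(e_0,\dots,e_{k-1})$. The conditions $u_j=0$ for $j<k$ determine $w$ from $\xi$, with $\|w\|\le2$. They imply

$$u_k=\sum_{j\le k}b_j(\xi)\,\tau_{j+1}\cdots\tau_k\ge c_0\tau_1\cdots\tau_k,\qquad u_j=b_j(\xi)\quad(j>k).$$

The remaining condition in (7) is

$$\lambda_ku_k(\xi-a_k)+\sum_{j>k}\lambda_jb_j(\xi)(\xi-a_j)=0.$$

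Here $|b_j(\xi)|\le L\|\xi-a_k\|$ and $\|\xi-a_j\|\le2\rho$. By (22) the only solution is $\xi=a_k$. The resulting iterate lies in $B$, and $f(x_k)=-u_ke_k$. This completes the induction.

For $n_i\le k<n_{i+1}$ we have $k\le(m_i+1)^{s+1}$ and $k-n_i\le m_i/\log(m_i+2)$. Hence

$$\|f(x_k)\|\ge\varphi_i(\eta_i)\,\tau_{n_i+1}\cdots\tau_k\ge c_0e^{-c_1m_i}$$

with a constant $c_1$. For large $m$, the steps with $m_i<m$ are the first $n_{m^s}\ge c\,m^{s+1}/\log m$ steps. The choice $m=\lfloor\ell/(2c_1)\rfloor$ proves the claim. □

The linear example for $s=0$ also shows that the order $k\log k$ in (18) is sharp. It satisfies (4) with $\rho=3$. The spaces of the two-direction method lie in $\operatorname{span}(e_0,\dots,e_{k-1})$, while the component of the solution along $e_k$ is $2^{-k}(k!)^{-\alpha}$.

### 5.2 The Navier-Stokes Equations

Let $\Omega\subset\mathbb R^3$ be any bounded domain. Let $H$ be the space of divergence-free fields in $H_0^1(\Omega)^3$, with $\langle u,v\rangle=\int\nabla u:\nabla v$. We identify the force with its Riesz representative $h\in H$. For $h\ne0$, rescaling $v$ and $R$ gives $\|h\|=1$. The weak form of (2) is

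$$f(v)=v+R\,C(v,v)-h=0,\qquad\langle C(u,v),\phi\rangle=\int_\Omega(u\cdot\nabla)v\cdot\phi. \tag{23}$$

For $V_0=\{0\}$, the small system in (7) consists of $k$ quadratic equations. Its coefficients are integrals of the basis functions. Thus each step needs only one Stokes solve, namely the evaluation of $f(x_k)$.

**Theorem 5.2** *For every $R>0$, equation (23) satisfies the assumptions of Theorems 2.4, 4.2 and 4.4, including (4) and (5), with $M=I$, $\rho=2$ and $\alpha=1/6$. Its solution set has a finite dimension $s$. In particular, (16) and (18) hold. Moreover, for $0<\delta<1$,*

$$N(\delta)\le c\,(1+R/\delta)^6\log\frac{2+R}{\delta}, \tag{24}$$

*where $c$ depends only on $\Omega$ and $\gamma$.*

Proof. Since $\langle C(v,v),v\rangle=0$, we have $\langle f(v),v\rangle\ge\|v\|^2-\|v\|$. So (4) holds, and all zeros and all solutions of (7) have norm at most one.

The inequalities of Hölder and Sobolev give

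$$|\langle C(u,v),\phi\rangle|\le\|u\|_{L^6}\|\nabla v\|_{L^2}\|\phi\|_{L^3}\le c\,\|u\|\,\|v\|\,\|\phi\|^{1/2}\|\phi\|_{L^2}^{1/2}.$$

By min-max comparison with the Dirichlet Laplacian on a cube containing $\Omega$, the $j$-th Stokes eigenvalue is at least $cj^{2/3}$. For the projector $\Pi_j$ onto the first $j$ eigenfunctions we obtain

$$\|(I-\Pi_j)C(u,v)\|\le c\,(j+1)^{-1/6}\|u\|\,\|v\|. \tag{25}$$

Hence the polynomial $T(v)=h-RC(v,v)$ is compact on bounded sets and satisfies (5). The solution set is compact, and it has finite dimension by the remark after Lemma 3.1.

Finally, (24) follows from (11) if $W$ is spanned by $h$ and the first $\lceil c(R/\delta)^6\rceil$ eigenfunctions. □

The small systems need not be solved exactly. If $\|P_kf(x)\|\le\delta/2$, then either $\|f(x)\|\le\delta$, or the inequality in (8) holds with $\gamma=\sqrt3/2$. For fixed $R$ this tolerance can be reached at polynomial cost.

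**Lemma 5.3** *Fix $\Omega$ and $R$, and let $0<\delta<1/2$. Let $V_k$ have dimension $k$ and contain $h$. Suppose that the coefficients of the small system and the $L^2$ Gram matrix are given in an orthonormal basis. Then a point $x\in V_k\cap B$ with $\|P_kf(x)\|\le\delta/2$ can be found by solving one symmetric eigenvalue problem of order $k$ and performing polynomially many, in $k$ and $\ell$, real arithmetic operations and comparisons. The degree of the polynomial depends on $\Omega$ and $R$.*

Proof. Let $\Pi$ project onto the span of $h$ and the first $\min(j,k)$ eigenvectors of the Stokes eigenvalue problem restricted to $V_k$. Restriction does not decrease the eigenvalues. As in (25), the bilinear map $\tilde C=-R(P_k-\Pi)C$ therefore has norm at most $1/16$ for some $j$ depending only on $\Omega$ and $R$.

For $\xi$ in the range of $\Pi$ define

$$X_1=\xi,\qquad X_n=\sum_{i=1}^{n-1}\tilde C(X_i,X_{n-i}).$$

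By the Catalan bound, $X_n$ is a sum of at most $4^{n-1}$ multilinear terms, each of norm at most $16^{1-n}$. For $\|\xi\|\le2$ the series $X(\xi)=\sum_nX_n$ thus converges geometrically, and its partial sums have Lipschitz constant at most $4$. Its sum is the only solution of $X=\xi+\tilde C(X,X)$ with $\|X\|\le4$. Every exact solution $\bar x$ of the small system therefore satisfies $\bar x=X(\Pi\bar x)$.

For a partial sum $\hat X$ of suitable degree $O(\ell)$, the set defined by

$$\|\xi\|\le1,\qquad\|\hat X(\xi)\|\le3/2,\qquad\|P_kf(\hat X(\xi))\|\le\delta/4$$

contains $\Pi\bar x$. After squaring, these are three polynomial inequalities of degree $O(\ell)$ in at most $j+1$ variables. Their coefficients are computed at polynomial cost.

For a nonempty subset of the unit ball described in this way, with a fixed number of variables, Renegar's algorithm [15] returns a list containing a point within distance $\varepsilon$ of the set. Its cost is polynomial in the degree and in $\log(1/\varepsilon)$. Take $\varepsilon=c\delta$ with $c$ small, and test $x=\hat X(\xi)$ for each point of the list. By the Lipschitz bounds for $\hat X$ and $f$, one of them has the required properties. □

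## 6 Discussion

The suggestion in [19] that the non-minimizing approach may succeed for indefinite Jacobians is correct for equations of the form (3) with the sign condition (4). For analytic equations, the order of the bound depends on the dimension of the solution set, while degeneracy of the Jacobian enters only the constants. For $M=I$, the two approaches complement each other: orthogonality prevents stagnation, and descent keeps the iterates from wandering.

For the Navier-Stokes problem of Section 5.2 with finitely many solutions, a function value below $\delta$ is reached with

$$O\!\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)$$

Stokes solves. This holds at every Reynolds number, from the starting value zero, and also at bifurcation points. By Corollary 2.5 the bound is uniform over conforming discretizations down to the discretization level. By Lemma 5.3 the remaining work is polynomial in $\log(1/\delta)$ for fixed data.

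The constants in (15), (16) and (18) depend on $f$ and are not explicit; only (11) and (24) give a priori bounds. The exponent in Lemma 5.3 grows with $R$, so no total cost polynomial in $R$ is claimed. The cost of following the flow in Definition 4.3 has not been estimated. The simplified test equation of [19] lacks the divergence constraint, and we have not verified (4) for it. Finally, the determinant argument uses all earlier search directions. Whether a truncated method can achieve the same estimates remains open.
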